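# Trajectory Optimization on Manifolds without Control-Affine Structure or Constraint Qualifications: Sequential Convex Programming at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded Sequential Convex Programming (SCP) optimizes trajectories on a manifold by linearizing in the ambient space. Its existing guarantees require control-affine dynamics and feasible subproblems, treat obstacles only through penalties, and give no rate. We present an embedded SCP scheme for general $C^1$ dynamics, any compact control set, waypoint constraints and hard state constraints. With no constraint qualification, every accumulation point of its outputs is either a relaxed Pontryagin extremal or a stationary point of the constraint violation. The second case is excluded by the feasibility assumption of earlier work, or by a feasible initial guess. When derivatives are Lipschitz, the residual of the maximum principle after $k$ convex subproblems is $O(k^{-1/2})$, with a constant independent of the dimension. No deterministic local method has a better dimension-free rate. We also treat manifolds that the dynamics do not preserve.

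## I. Introduction

The configuration of a spacecraft, a manipulator or a closed kinematic chain lies on a manifold, and a planned trajectory must remain there. Bonalli, Bylard, Cauligi, Lew and Pavone [1], building on [2], proposed to embed the manifold in $\mathbb R^N$ and to solve a sequence of linearized problems in that space. Their main theorem [1, Theorem 3] concerns control-affine systems with a cost quadratic in the control and penalized obstacles. Assuming that all subproblems are feasible and have piecewise continuous solutions, it asserts that some subsequence of iterates converges to a Pontryagin extremal on the manifold. This assertion needs a correction: under its hypotheses the iterates can cycle and remain infeasible (Section V-A).

The closest later result is due to Bonalli, Lew and Pavone [3, Theorem 3.3], who use shrinking hard trust regions. They assume control-affine dynamics, feasible subproblems and a nonzero limit multiplier. State constraints are still penalized, no rate is given, and non-affine dynamics are posed as an open question. The methods in [4], [5] allow non-affine dynamics, but they work in discrete time or with a fixed control parametrization. An exact penalty method in function space is analyzed in [6].

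Two other lines of work are relevant. Qualitative convergence of descent and penalty methods to relaxed extremals is classical [8]–[11], and [9], [10] include state constraints. For nonlinear programs, $O(\varepsilon^{-2})$ bounds for Fritz John points go back to Cartis, Gould and Toint [12]; see also [13], [14]. We know of no earlier complexity bound for the state-constrained maximum principle without a constraint qualification.

*Statement of Contributions:* First, we prove convergence of an embedded SCP scheme for non-affine dynamics, nonconvex control sets and hard state constraints. This answers the question in [3]. Second, we prove a dimension-free rate and show that it is optimal. The scheme uses no merit function and no Lipschitz constant, and its subproblems can be finite-dimensional. Third, we show that the limit multiplier is nontrivial on the manifold even when the waypoint constraints are redundant, and that it is normal under an error bound. Fourth, we remove the requirement that the dynamics be tangent to the manifold, provided the controls can correct motion transverse to it.

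We take relaxed controls from Warga [7], the distance between controls from Ekeland [19], and the two-phase short-step structure from [12]. The alignment of multipliers with violated constraints is in the spirit of [16]. Multiplier bounds under an error bound are known for augmented Lagrangian methods in finite dimension [17]. Our lower bound adapts the construction in [15].

The guarantees concern all accumulation points of an output sequence that the algorithm itself selects. We do not claim that this sequence has a single limit, or that its limits are local minimizers.

*Structure of the Paper:* Section II sets up the problem and the subproblems. Section III gives the algorithm and the main theorem, and Section IV treats non-invariant manifolds. Section V contains the counterexample and the lower bound, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* Covectors are rows, and $|\cdot|$ is the Euclidean or operator norm. For an absolutely continuous curve we put $\|x\|=|x(0)|+\|\dot x\|_{L^1}$, which dominates the uniform norm. Given times $0<t_1<\dots<t_\ell=T$, we write $\mathbf x=(x(t_1),\dots,x(t_\ell))$.

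## II. Problem Formulation and Convex Subproblems

### A. Optimal Control on an Embedded Manifold

Problem (**OCP**) is to minimize $\varphi(\mathbf x)$ subject to
$$
\dot x=F(x,u),\quad u(t)\in U,\quad x(0)=\bar x_0,\qquad G(\mathbf x)=0\in\mathbb R^r,\qquad c_l(x(t))\le0,
$$
for all $t\in[0,T]$ and $l=1,\dots,n_c$. We assume the following.

- $(H_1)$ $U$ is a compact metric space. The maps $F$ and $\partial_xF$ are continuous on $\mathbb R^N\times U$ and bounded by $L$. The maps $\varphi,G,c_l$ are $C^1$.
- $(H_2)$ $M\subseteq\mathbb R^N$ is a closed smooth submanifold containing $\bar x_0$, and $F(x,u)\in T_xM$ for all $x\in M$ and $u\in U$.

A running cost is represented by an additional state. Free durations within given bounds are represented by multiplying $F$ by an additional scalar control.

The problems of [1] belong to what we call the *control-affine class*. There $U\subset\mathbb R^m$ is convex, the dynamics are affine in $u$, and the running cost is $\|u\|_R^2$ plus a term affine in $u$, with $R$ positive definite.

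Let $B$ be the closed ball of radius $(e^{2LT}-1)/2$ about $\bar x_0$. Let $L_1$ bound $|G|$, $|c_l|$, $|D\varphi|$, $|DG|$ and $|Dc_l|$ on $B$ or $B^\ell$. On these sets, let $\omega$ be a common modulus of continuity of $\partial_xF(\cdot,u)$, $D\varphi$, $DG$ and $Dc_l$. We take $\omega$ concave and nondecreasing, with $\omega(0^+)=0$ and $\omega(\delta)\ge\delta$. For Lipschitz derivatives, $\omega$ can be taken linear.

Throughout, $C$ denotes a constant depending only on $T,\ell,L,L_1$.

### B. Embedding the Controls into a Convex Set

A *relaxed control* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. It acts through $F(x,\mu_t)=\int_UF(x,u)\,d\mu_t(u)$. Ordinary controls correspond to Dirac masses.

The set $\mathcal R$ of relaxed controls carries the weakest topology for which $\mu\mapsto\iint\phi\,d\mu_t\,dt$ is continuous whenever $\phi(t,u)$ is bounded, measurable in $t$ and continuous in $u$. We use three classical facts [7]:

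- $\mathcal R$ is convex, compact and metrizable.
- Ordinary controls are dense in $\mathcal R$.
- The trajectory $x_\mu$ depends continuously on $\mu$ in the uniform norm.

Under $(H_2)$, every $x_\mu$ lies in $M$. We measure steps by
$$
d(\nu,\mu)=\frac1{2T}\int_0^T\|\nu_t-\mu_t\|_{TV}\,dt\le1 .
$$
This distance is convex and lower semicontinuous. For ordinary controls it is the fraction of time during which they differ.

Let $Y=\mathbb R^r\times C([0,T];\mathbb R^{n_c})$, with norm $\max\{|g|,\max_{l,t}|w_l(t)|\}$. Define
$$
\mathcal G(x)=(G(\mathbf x),c\circ x)\in Y,\qquad v(g,w)=\max\{|g|,\max_{l,t}w_l(t)\}.
$$
The cost of $\mu$ is $J(\mu)=\varphi(\mathbf x_\mu)$, and its violation is $V(\mu)=v(\mathcal G(x_\mu))$. Thus $\mu$ is feasible exactly when $V(\mu)=0$.

### C. Linearized Subproblems

Fix a radius $\Delta$ and a reference pair $(x,\mu)$. The curve $x$ need not solve the dynamics or lie in $M$. To $\nu\in\mathcal R$ we associate the solution of
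$$
\dot y=F(x,\nu_t)+\partial_xF(x,\mu_t)(y-x),\qquad y(0)=\bar x_0, \tag{1}
$$
and the quantities
$$
\hat J(\nu)=\varphi(\mathbf x)+D\varphi(\mathbf x)(\mathbf y-\mathbf x),\qquad
\hat{\mathcal G}(\nu)=\mathcal G(x)+D\mathcal G(x)(y-x).
$$
Both are continuous and affine in $\nu$, however $F$ depends on $u$. For control-affine systems, (1) is the linearization used in [1].

A *trust region* is any compact convex set $\mathcal T\subseteq\mathcal R$ with
$$
(1-\Delta)\mu+\Delta\mathcal R\ \subseteq\ \mathcal T\ \subseteq\ \{\nu:d(\nu,\mu)\le\Delta\}. \tag{2}
$$
We call the two bounds the smallest and the largest trust region. The restoration and descent subproblems are
$$
(\mathbf R)\quad\min_{\nu\in\mathcal T}v(\hat{\mathcal G}(\nu)),\qquad\qquad
(\mathbf D)\quad\min_{\nu\in\mathcal T}\{\hat J(\nu):v(\hat{\mathcal G}(\nu))\le\Delta\}.
$$
Both are convex, and each has a solution whenever it is feasible.

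## III. Algorithm and Theoretical Guarantees

### A. Embedded SCP in Stages

**Algorithm 1.** For $j=1,2,\dots$, perform the following stage with $\Delta=\Delta_j=2^{-j}$.

1. Choose any $\mu\in\mathcal R$, for instance the previous output. Set $x=x_\mu$ and $a=V(\mu)$.
2. While $a>\Delta$, solve $(\mathbf R)$. If its value exceeds $a-\Delta^2$, go to step 5. Otherwise replace $(x,\mu)$ by a solution $(y,\nu)$, and $a$ by the value.
3. Set $b=\varphi(\mathbf x)$.
4. Solve $(\mathbf D)$. If it is feasible with value at most $b-\Delta^2$, replace $(x,\mu)$ by a solution, replace $b$ by the value, and repeat this step.
5. Output $(x_j,\mu_j)=(x,\mu)$ and a multiplier $\Lambda_j$ given by Lemma 1.

The nonlinear dynamics are integrated only once per stage, and the manifold is never used. An infeasible subproblem simply ends the stage.

A *multiplier* is a triple $\Lambda=(\lambda^0,\lambda,\eta)$, where $\lambda^0\ge0$, $\lambda\in\mathbb R^r$, and $\eta=(\eta_l)$ consists of nonnegative measures on $[0,T]$ of total mass $\|\eta\|$. We normalize by
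$$
\lambda^0+|\lambda|+\|\eta\|=1 .
$$
Multipliers form a weak-$*$ compact metrizable set. We write $\langle\Lambda,(g,w)\rangle=\lambda\cdot g+\sum_l\int w_l\,d\eta_l$, so that $\langle\Lambda,\cdot\rangle\le(1-\lambda^0)v$.

**Lemma 1 (Dual Certificate).** *Put $\theta=a-\Delta^2$ if the stage ends in step 2, and $\theta=\Delta$ if it ends in step 4. There is a multiplier such that, in the last subproblem,*
$$
\lambda^0\big(\hat J(\nu)-b+\Delta^2\big)+\langle\Lambda,\hat{\mathcal G}(\nu)\rangle\ge(1-\lambda^0)\theta\qquad\text{for all }\nu\in\mathcal T. \tag{3}
$$
*In the first case $\lambda^0=0$ and the first term is absent. In both cases $\theta\ge\Delta/2$ and $\lambda^0\theta\le\Delta$.*

*Proof.* At an exit from step 4, the compact convex set $(\hat J,\hat{\mathcal G})(\mathcal T)$ misses the closed convex set $(-\infty,b-\Delta^2]\times\{v\le\theta\}$. Separate them by a nonzero functional $(\lambda^0,\lambda,\eta)$ that is bounded above on the second set. This forces $\lambda^0\ge0$ and $\eta\ge0$. The supremum on that set is then $\lambda^0(b-\Delta^2)+\theta(|\lambda|+\|\eta\|)$, and normalizing gives (3).

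For step 2, omit the first coordinate and use $a>\Delta\ge2\Delta^2$. ∎

### B. A Residual for the Maximum Principle

Given $(\mu,\Lambda)$, define the covector-valued measure
$$
\alpha=\sum_i\partial_i(\lambda^0\varphi+\lambda\cdot G)(\mathbf x_\mu)\,\delta_{t_i}+\sum_lDc_l(x_\mu)\,\eta_l ,
$$
where $\partial_i$ is the derivative with respect to $x(t_i)$. The *adjoint vector* is the unique bounded solution of
$$
\gamma(t)=\int_t^T\gamma(s)\,\partial_xF(x_\mu(s),\mu_s)\,ds-\alpha((t,T]). \tag{4}
$$
By Grönwall's inequality, its supremum and total variation are at most $C$. The Hamiltonian gap and the *residual* are
$$
\Gamma=\int_0^T\Big(\max_{u\in U}\gamma F(x_\mu,u)-\gamma F(x_\mu,\mu_t)\Big)dt,\qquad
\mathcal E(\mu,\Lambda)=\Gamma+V(\mu)-\langle\Lambda,\mathcal G(x_\mu)\rangle. \tag{5}
$$
We have $\mathcal E\ge\Gamma+\lambda^0V\ge0$. There are two ways in which $\mathcal E$ can vanish.

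- If $V=0$, then $\mu_t$ is carried by the maximizers of the Hamiltonian for almost every $t$, and $\eta_l$ is carried by the times at which $c_l$ is active. With (4), this is the state-constrained maximum principle [7], [18]. We call $(\mu,\Lambda)$ a *Pontryagin extremal*, and call it *normal* if $\lambda^0>0$.
- If $V>0$, then $\lambda^0=0$. By identity (7) in the Appendix, no control reduces the violation linearized at $(x_\mu,\mu)$. We say that $\mu$ is *stationary for the violation*.

These conditions are intrinsic. Let $\Phi$ be the transition matrix of $\partial_xF(x_\mu,\mu_t)$. Then $\gamma(t)=-\int_{(t,T]}d\alpha(s)\,\Phi(s,t)$, and $\Phi(s,t)$ restricts on $T_{x_\mu(t)}M$ to the differential of the flow on $M$. Hence
$$
p(t)=\gamma(t)|_{T_{x_\mu(t)}M}
$$
satisfies the adjoint equation and the jump conditions on $T^*M$. The Hamiltonian depends on $\gamma$ only through $p$. For the problems of [1] we recover the conditions of [1, Theorem 2], with $p^0=-\lambda^0$. It remains to ensure that restriction to $TM$ does not make the multiplier trivial.

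### C. Convergence, Rate and Geometric Consistency

**Theorem 2 (Convergence Theorem).** *Assume $(H_1)$ and $(H_2)$. Stage $j$ of Algorithm 1 solves at most $C\Delta_j^{-2}$ subproblems. There is $j_0$, depending only on $T,\ell,L,L_1,\omega$, such that the following hold for $j\ge j_0$.*

1. **Rate.** *$\mathcal E(\mu_j,\Lambda_j)\le C\omega(\Delta_j)$, and*
$$\max_t\operatorname{dist}(x_j(t),M)\le\|x_j-x_{\mu_j}\|\le C\Delta_j\,\omega(\Delta_j).$$
2. **Feasibility.** *If the stage starts from a control with $V\le\Delta_j$, then $V(\mu_j)\le C\Delta_j$. Alternatively, suppose that the linearization at $(x_{\mu_j},\mu_j)$ admits some $\nu\in\mathcal R$ with $v(\hat{\mathcal G}(\nu))\le(1-\beta)V(\mu_j)$, where $0<\beta\le1$. Then $V(\mu_j)\le C\omega(\Delta_j)/\beta$.*

*The sequence $(\mu_j,\Lambda_j)$ has accumulation points. Let $(\tilde\mu,\tilde\Lambda)$ be any of them, with trajectory $\tilde x$ and adjoint vector $\tilde\gamma$. Along a subsequence converging to it, the following hold.*

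3. **Extremality.** *$\mathcal E(\tilde\mu,\tilde\Lambda)=0$, and $x_j$ converges uniformly to $\tilde x$, which lies in $M$. The adjoint vectors $\gamma_j$ converge to $\tilde\gamma$ at every time that is not an atom of $\tilde\eta$, and uniformly if $n_c=0$.*
4. **Nontriviality on $M$.** *If $\tilde\mu$ is feasible and $G|_{M^\ell}$ has constant rank near $\tilde{\mathbf x}$, then $(\tilde\lambda^0,\tilde\gamma|_{TM},\tilde\eta)\ne0$.*
5. **Normality.** *Suppose the largest trust region is used. Suppose also that $\tilde\mu$ is feasible and that, for some $\kappa$, every $\mu$ near $\tilde\mu$ admits a feasible $\mu'$ with $d(\mu,\mu')\le\kappa V(\mu)$. Then $\tilde\lambda^0>0$.*

The stage lengths are bounded by a geometric sequence. Hence, after $k$ subproblems, the latest output has $\Delta_j\le Ck^{-1/2}$. For Lipschitz derivatives this gives
$$
\mathcal E=O(k^{-1/2}),\qquad \max_t\operatorname{dist}(x_j(t),M)=O(k^{-1}).
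$$

The feasibility assumption $(A_3)$ of [1] corresponds to $\beta=1$ in part 2, and we need it only at the outputs. Under that assumption, or if every stage starts from a feasible guess, all accumulation points are Pontryagin extremals. The regularity assumption $(A_4)$ of [1] and the conditions on multipliers in [3] are not needed.

Part 4 weakens the submersion hypothesis of [1]. This matters in the spacecraft example of that paper, where 13 terminal coordinates are prescribed on a manifold of dimension 12. Covectors normal to $M$ then make every feasible trajectory an abnormal extremal in the ambient space. Part 4 shows that the algorithm never converges to such a multiplier.

Similarly, repeating a component of $G$ creates abnormal multipliers at every feasible control, but it does not affect the hypothesis of part 5.

**Corollary 3 (Ordinary Controls).** *Each $\mu_j$ can be replaced by an ordinary control with arbitrarily small changes in $J$, $V$ and $\mathcal E$. In the control-affine class, let $u_j$ and $\tilde u$ be the barycenters of $\mu_j$ and $\tilde\mu$. Then:*

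- *With the smallest trust region, the subproblems reduce to convex problems in an ordinary control.*
- *$\mathcal E(\tilde u,\tilde\Lambda)=0$, and $u_j\to\tilde u$ weakly in $L^2$ along the subsequence.*
- *If $\tilde\lambda^0>0$, this convergence is strong.*

*Proof.* The first claim follows from the density of ordinary controls and the continuity of $\mathcal E$ (Lemma 10).

In the control-affine class, passing to the barycenter changes neither $\partial_xF$ nor the physical components of $F$. By Jensen's inequality it does not increase the running cost. Hence, in $\nu=(1-\Delta)\mu+\Delta\sigma$, the control $\sigma$ may be taken ordinary.

For the same reason, $\tilde u$ has the same physical trajectory and adjoint vector as $\tilde\mu$. The Hamiltonian is an affine function of $u$ minus $\tilde\lambda^0\|u\|_R^2$. Its set of maximizers is therefore convex and contains $\tilde u(t)$. Weak convergence follows from the definition of the topology of $\mathcal R$.

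If $\tilde\lambda^0>0$, the maximizer is unique, so $\tilde\mu_t=\delta_{\tilde u(t)}$. Consequently
$$\|u_j-\tilde u\|_{L^2}^2\le\iint|u-\tilde u(t)|^2\,d\mu_{j,t}\,dt\to0 .\qquad∎$$

### D. Finite-Dimensional Subproblems

Choose a finite set $U_j\subseteq U$ such that every $u\in U$ has some $u'\in U_j$ with $\sup_B|F(\cdot,u)-F(\cdot,u')|\le\Delta_j$. Let $\mathcal R_j$ consist of the relaxed controls that are supported in $U_j$ and constant on each of $2^j$ equal time intervals.

**Proposition 4.** *At stage $j$, use $\mathcal T=(1-\Delta)\mu+\Delta\mathcal R_j$, and impose the state constraints only at $4^j+1$ equally spaced times. Then the bound on the number of subproblems and parts 1–4 of Theorem 2 remain valid for the continuous-time problem.*

Each subproblem is now a finite second-order cone program, whose coefficients come from integrating (1). In the control-affine class, $U$ need not be discretized.

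## IV. Manifolds Not Preserved by the Dynamics

A loop-closure constraint may have to be maintained by the controls, in which case $(H_2)$ fails. We replace it by the following assumption.

- $(H_2')$ $M=E^{-1}(0)$ contains $\bar x_0$, where $E:\mathbb R^N\to\mathbb R^q$ is $C^2$ with bounded first and second derivatives. The map $h(x,u)=DE(x)F(x,u)$ satisfies $0\in\operatorname{int}\operatorname{co}h(x,U)$ for all $x\in M$.

For example, the last condition holds when $\dot x=u$, $0\in\operatorname{int}U$, and $0$ is a regular value of $E$.

The constraint $x(t)\in M$ is equivalent to $h(x,\mu_t)=0$ almost everywhere. We append a state with $\dot z=h(x,u)$ and $z(0)=0$, and let $L$ and $\omega$ refer to the enlarged system. We add the block $\dot z\in L^1$ to $\mathcal G$, and the term $\|\dot z\|_{L^1}$ to the maximum defining $v$.

A multiplier now has a further component $\zeta\in L^\infty$. It contributes $\|\zeta\|_\infty$ to the normalization and $\int\zeta\cdot\dot z\,dt$ to the pairing. For a probability measure $m$ on $U$, set
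$$
\mathcal H(x,\gamma,\zeta,m)=\gamma F(x,m)-\zeta\cdot h(x,m).
$$
In (4) and (5), replace $\gamma\,\partial_xF$ by $\partial_x\mathcal H$ and $\gamma F$ by $\mathcal H$. Finally, let $S(x,\gamma)$ be the set of pairs $(\zeta,m)$ such that $|\zeta|\le1$, $h(x,m)=0$, and $m$ maximizes $\mathcal H(x,\gamma,\zeta,\cdot)$.

**Theorem 5.** *Assume $(H_1)$ and $(H_2')$, and use the largest trust region. The bounds of Theorem 2 on the number of subproblems, on $\mathcal E$, on $\|x_j-x_{\mu_j}\|$ and on $V$ remain valid.*

*Every subsequence with $V(\mu_j)\to0$ has a further subsequence along which $\mu_j\to\tilde\mu$, $\gamma_j\to\tilde\gamma$ almost everywhere, and*
$$
(\lambda_j^0,\lambda_j,\eta_j)\to(\tilde\lambda^0,\tilde\lambda,\tilde\eta)\ne0 .
$$
*The limit has the following properties.*

1. *The trajectory $\tilde x$ is feasible and lies in $M$. Each $\tilde\eta_l$ is carried by the times at which $c_l$ is active.*
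2. *For almost every $t$, $\tilde\mu_t$ maximizes $\tilde\gamma F(\tilde x,m)$ among all $m$ with $F(\tilde x,m)\in T_{\tilde x}M$.*
3. *Equation (4) holds with an integrand in $\operatorname{co}\{\partial_x\mathcal H(\tilde x,\tilde\gamma,\zeta,m):(\zeta,m)\in S(\tilde x,\tilde\gamma)\}$. At almost every time when the maximizer in part 2 is unique, the integrand equals $\partial_x\mathcal H(\tilde x,\tilde\gamma,\tilde\zeta,\tilde\mu_t)$ for a pair $(\tilde\zeta(t),\tilde\mu_t)\in S(\tilde x,\tilde\gamma)$.*
4. *If $G|_{M^\ell}$ is a submersion at $\tilde{\mathbf x}$, then $(\tilde\lambda^0,\tilde\gamma|_{TM},\tilde\eta)\ne0$.*

In general, part 3 gives only a convexified adjoint inclusion, as in nonsmooth optimal control [18]. For normal limits in the control-affine class, strict concavity makes the maximizer unique, and the classical adjoint equation holds.

## V. Examples and Discussion

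### A. Why the Original Iteration Must Be Modified

**Proposition 6.** *There is a problem satisfying $(A_1)$–$(A_4)$ of [1] for which, whatever the radii and weights, no subsequence of the iterates of [1] converges uniformly to a feasible trajectory.*

*Proof.* On $M=\mathbb R$, minimize $\int_0^1u^2dt$ subject to $\dot x=u$, $|u|\le3$, $x(0)=1$ and $G(x(1))=0$, where $G(z)=z/\sqrt{1+z^2}$. Since $G'>0$, $(A_1)$ holds. All trajectories remain in $[-2,4]$, so a cutoff outside $[-5,5]$ gives the compact supports in the state variable required by $(A_2)$.

Start from $x_0\equiv1$ and $u_0\equiv0$. In [1] the trust region is only penalized, while the linearized terminal condition is enforced. That condition reads $x_{k+1}(1)=-x_k(1)^3$. Hence $x_k(1)=(-1)^k$, and $|G(x_k(1))|=2^{-1/2}$ for all $k$.

The constant controls $-2$ and $0$ show that every subproblem is feasible, which is $(A_3)$. An abnormal extremal of a subproblem would have $u\equiv3$ or $u\equiv-3$, and neither reaches $\pm1$. Each optimal control is therefore the saturation of a continuous function, which gives $(A_4)$. ∎

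### B. Optimality of the Rate

Consider the problem $P_f$ of minimizing $f(x(1))$ subject to $\dot x=u\in\mathbb R^N$, $|u|\le1$ and $x(0)=0$. A *deterministic local method* queries points adaptively and learns the germ of $f$ at each of them. Algorithm 1 uses one query per subproblem.

**Proposition 7.** *There is an absolute constant $C_0$ with the following property. For every such method, every $k$ and every $N\ge2k+2$, there is a smooth $f$ with $|\nabla f(0)|\le1$ and $|\nabla^2f|\le C_0$ such that the control returned after $k$ queries has*
$$\mathcal E\ge\frac1{2C_0\sqrt{k+1}} .$$

*Proof.* We adapt the chain construction of [15] to a bounded reachable set. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\phi(s)=4\arctan s+2\pi$. Then $\phi>0$, and $s-\phi'(s)\le-1$ for $s\le1$.

Put $K=k+1$ and $n=C_0\sqrt K$. For orthonormal vectors $q_1,\dots,q_K$, define
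$$
f(z)=\frac{|z|^2}2-\frac1{n^2}\sum_{i=1}^K\psi(\xi_{i-1})\phi(\xi_i),\qquad \xi_0=1,\quad\xi_i=n\,q_i\cdot z .
$$
In the frame $(q_i)$, the Hessian of the second term is tridiagonal, with entries bounded by an absolute constant. Its gradient has $K$ components of size $O(1/n)$. Choose $C_0$ so large that $|\nabla^2f|\le C_0$ and $|\nabla f(z)-z|\le\frac12$.

A control with endpoint $z$ has $\mathcal E=|\nabla f(z)|+z\cdot\nabla f(z)$. The second term is nonnegative when $|z|\ge\frac12$. Therefore $\mathcal E\ge\frac12|\nabla f(z)|$ for every $z$.

Let $z_1,\dots,z_k$ be the queries and $z_K$ the returned endpoint. Choose $q_i$ orthogonal to $z_1,\dots,z_i$ and to $q_1,\dots,q_{i-1}$. These choices are consistent with the answers already given, because the germ of $f$ at $z_i$ then depends only on $q_1,\dots,q_i$.

At $z_K$ we have $\xi_K=0$. For the first index $i$ with $\xi_i<1$, it follows that
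$$n\,q_i\cdot\nabla f(z_K)\le\xi_i-\phi'(\xi_i)\le-1.$$
Hence $\mathcal E\ge1/(2n)$. ∎

### C. Why Relaxed Limits Are Needed

Take $\dot x=u\in\{-1,1\}$, $x(0)=0$, and the cost $\int_0^1x^2dt$. An ordinary extremal would satisfy $\dot p=2x$, $p(1)=0$ and $pu=|p|$. Then
$$0=[px]_0^1=\int_0^1(2x^2+|p|)\,dt.$$
This gives $x\equiv0$, which is impossible. Thus no method can guarantee ordinary extremals for all the problems considered here.

## VI. Conclusions

Embedded SCP converges without control-affine structure, feasible subproblems or constraint qualifications, and it can enforce state constraints exactly in the limit. The scheme relies on a trust region for the control, a constraint tolerance equal to its radius, and a stopping test on the optimal values of the subproblems. Its rate is the best dimension-free rate available to deterministic local methods.

We have not studied its numerical performance. It would also be useful to remove the convex hull in Theorem 5, and to treat non-invariant constraints on which the controls act only through higher derivatives.

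## Appendix

### A. Termination and Accuracy of the Linearization

**Lemma 8.** *All true trajectories lie in $B$, and so do all solutions of (1) that arise in the algorithm. Each stage solves at most $C\Delta^{-2}$ subproblems.*

*Proof.* Let $\rho(t)=(e^{2Lt}-1)/2$, so that $\dot\rho=L+2L\rho$. True trajectories satisfy $|x_\mu(t)-\bar x_0|\le Lt\le\rho(t)$. If a reference satisfies $|x-\bar x_0|\le\rho$, then (1) gives
$$|\dot y|\le L+L\rho+L|y-\bar x_0|.$$
By comparison, $|y-\bar x_0|\le\rho$. The first claim follows by induction.

Consequently $a$ and $b$ range over intervals of length at most $C$. Every subproblem except the last decreases one of them by at least $\Delta^2$. ∎

**Lemma 9.** *Let $x$ take values in $B$, and suppose $\|x-x_\mu\|\le\delta$ and $d(\nu,\mu)\le\delta$. Then $\|x_\nu-x_\mu\|\le C\delta$, and the linearization at $(x,\mu)$ satisfies*
$$
\|y-x_\nu\|+|\hat J(\nu)-J(\nu)|+\|\hat{\mathcal G}(\nu)-\mathcal G(x_\nu)\|_Y\le C\delta\,\omega(\delta).
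$$

*Proof.* Along any curve, replacing $\mu_t$ by $\nu_t$ changes $F$ and $\partial_xF$ by at most $2LT\delta$ in $L^1$. Grönwall's inequality gives $\|x_\nu-x_\mu\|\le C\delta$, and hence $\|x_\nu-x\|\le C\delta$.

The difference $w=x_\nu-y$ solves $\dot w=\partial_xF(x,\mu_t)w+Q$ with $w(0)=0$, where
$$
\begin{aligned}
Q={}&F(x_\nu,\nu_t)-F(x,\nu_t)-\partial_xF(x,\nu_t)(x_\nu-x)\\
&+\big(\partial_xF(x,\nu_t)-\partial_xF(x,\mu_t)\big)(x_\nu-x).
\end{aligned}
$$
Since $\omega$ is concave and $\omega(\delta)\ge\delta$,
$$\|Q\|_{L^1}\le C\delta\,\omega(C\delta)+C\delta^2\le C\delta\,\omega(\delta).$$
Grönwall's inequality bounds $\|w\|$. The other two estimates follow by Taylor expansion of $\varphi$ and $\mathcal G$ between $x$ and $x_\nu$. ∎

Write $\tau=\Delta\,\omega(\Delta)\ge\Delta^2$. Choose $j_0$ so that $C\omega(\Delta_j)\le1$ for $j\ge j_0$, where $C\ge1$ is the constant in Lemma 9.

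Each stage starts with $x=x_\mu$. By Lemma 9 with $\delta=\Delta$ and induction, $\|x-x_\mu\|\le C\tau\le\Delta$ throughout the stage. Thus linearization errors do not accumulate.

The same lemma gives $|V(\mu)-a|\le C\tau$ in step 2. In step 4 it gives $V(\mu)\le\Delta+C\tau$ and $|J(\mu)-b|\le C\tau$. At the output we therefore have
$$
V(\mu)\le\theta+C\tau,\qquad\theta\le\max\{\Delta,V(\mu)+C\tau\}. \tag{6}
$$

### B. Proof of Theorem 2, Parts 1 and 2

The bounds on the number of subproblems and on $\|x_j-x_{\mu_j}\|$ have just been proved. We drop the index $j$.

Consider first the linearization at the exact pair $(x_\mu,\mu)$. The curve $\xi=y-x_\mu$ solves
$$\dot\xi=A\xi+F(x_\mu,\nu_t)-F(x_\mu,\mu_t),\qquad \xi(0)=0,$$
where $A=\partial_xF(x_\mu,\mu_t)$. By (4) and Fubini's theorem, $\int\gamma\dot\xi\,dt=\int\gamma A\xi\,dt-\int d\alpha\,\xi$. Hence, for this linearization and every $\nu\in\mathcal R$,
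$$
\lambda^0\big(\hat J(\nu)-J(\mu)\big)+\langle\Lambda,\hat{\mathcal G}(\nu)-\mathcal G(x_\mu)\rangle
=-\int_0^T\gamma\,\big(F(x_\mu,\nu_t)-F(x_\mu,\mu_t)\big)dt\ \ge-\Gamma. \tag{7}
$$

Next, apply Lemma 9 at the last reference $(x,\mu)$ of the stage. The certificate (3) becomes
$$
\lambda^0\big(J(\nu)-J(\mu)\big)+\langle\Lambda,\mathcal G(x_\nu)\rangle\ge(1-\lambda^0)\theta-C\tau\qquad\text{for all }\nu\in\mathcal T. \tag{8}
$$

Let $\sigma$ be a measurable pointwise maximizer of the Hamiltonian, and put $\nu=(1-\Delta)\mu+\Delta\sigma\in\mathcal T$. By Lemma 9 at $(x_\mu,\mu)$ and by (7), the left side of (8) differs from $\langle\Lambda,\mathcal G(x_\mu)\rangle-\Delta\Gamma$ by at most $C\tau$. Thus
$$
\Delta\Gamma+S_1+S_2\le C\tau, \tag{9}
$$
where
$$
S_1=\theta|\lambda|-\lambda\cdot G(\mathbf x_\mu),\qquad S_2=\sum_l\int\big(\theta-c_l(x_\mu)\big)\,d\eta_l.
$$
By (6), both $S_1$ and $S_2$ are at least $-C\tau$. Since $\Gamma\ge0$, we obtain
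$$
\Gamma\le C\omega(\Delta),\qquad|S_1|+|S_2|\le C\tau. \tag{10}
$$
It follows that
$$\mathcal E=\Gamma+(V-\theta)+\lambda^0\theta+S_1+S_2\le C\omega(\Delta),$$
which proves part 1.

If the stage ends in step 4, then $V\le\Delta+C\tau\le C\Delta$. This case always occurs when the stage starts with $V\le\Delta$.

If the stage ends in step 2, then $\lambda^0=0$. For the control $\nu$ in part 2, (7) gives
$$
\langle\Lambda,\mathcal G(x_\mu)\rangle-\Gamma\le\langle\Lambda,\hat{\mathcal G}(\nu)\rangle\le(1-\beta)V.
$$
Hence $\beta V\le\mathcal E$, which proves part 2. ∎

### C. Proof of Theorem 2, Parts 3–5

**Lemma 10.** *The residual $\mathcal E$ is jointly continuous. If $(\mu_j,\Lambda_j)\to(\tilde\mu,\tilde\Lambda)$, the adjoint vectors converge as stated in part 3.*

*Proof.* The trajectories converge uniformly. Thus $\alpha_j((t,T])\to\tilde\alpha((t,T])$ whenever $t$ is not an atom of $\tilde\eta$. This convergence is uniform in $t$ if $n_c=0$.

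By Helly's theorem, any subsequence of $(\gamma_j)$ has a further subsequence converging pointwise and boundedly to some $\gamma'$. In the integral in (4), replacing $\gamma_j$ and $x_{\mu_j}$ by their limits causes an error that tends to zero, by dominated convergence. The remaining integral converges because $\mu_j\to\tilde\mu$.

Hence $\gamma'$ satisfies the limit equation outside the atoms of $\tilde\eta$. By Grönwall's inequality it equals $\tilde\gamma$ there. The whole sequence therefore converges at those times. The integrals in (4) are uniformly Lipschitz in $t$, so the convergence is uniform if $n_c=0$.

The same replacement argument shows that $\Gamma$ converges. The other terms of $\mathcal E$ converge directly. ∎

Part 3 follows from part 1, compactness and Lemma 10.

For part 4, suppose that $\tilde\lambda^0=0$ and $\tilde\eta=0$, so that $|\tilde\lambda|=1$. Put $g=G|_{M^\ell}$ and $g_j=g(\mathbf x_{\mu_j})$. Then $g_j\to0$. We have $\tau_j/\theta_j\le2\omega(\Delta_j)\to0$, so (6) and (10) give
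$$
|g_j|/\theta_j\le1+o(1),\qquad\lambda_j\cdot g_j/\theta_j\to1 .
$$
Therefore $g_j/\theta_j\to\tilde\lambda$.

By the constant rank theorem, $g$ maps a neighborhood of $\tilde{\mathbf x}$ into a $C^1$ submanifold through $0$ whose tangent space is $\operatorname{im}dg(\tilde{\mathbf x})$. A limit of secant directions is tangent, so $\tilde\lambda$ belongs to this image. Consequently $\tilde\lambda\cdot dg(\tilde{\mathbf x})\ne0$. The components of this covector are the jumps of $\tilde\gamma|_{TM}$ at the times $t_i$. This proves part 4.

For part 5 we prove a slightly more general statement, which is also used for Theorem 5.

**Lemma 11.** *Use the largest trust region. Select some of the blocks of $\mathcal G$, and let $n_j$ be the sum of the norms of their multipliers. Along a subsequence, suppose that $V(\mu_j)\to0$ and that there are controls $\mu'_j$ satisfying the selected constraints exactly, with $d(\mu_j,\mu'_j)\le\kappa V(\mu_j)$. Then $\limsup n_j<1$ along that subsequence.*

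*Proof.* Assume $\kappa\ge1$ and drop the index. By (6), $\theta\to0$, and eventually $V(\mu)\le2\theta$. Put
$$
s=\frac{\Delta}{2\kappa\theta}\le1,\qquad\nu=(1-s)\mu+s\mu'.
$$
Then $d(\nu,\mu)\le\Delta$, so $\nu\in\mathcal T$.

Apply Lemma 9 at $(x_\mu,\mu)$ twice: to $\mu'$ with $\delta=2\kappa\theta$, and to $\nu$ with $\delta=\Delta$. Since the linearization is affine,
$$
\|\mathcal G(x_\nu)-(1-s)\mathcal G(x_\mu)-s\,\mathcal G(x_{\mu'})\|_Y\le C\Delta\,\omega(2\kappa\theta)+C\tau=o(\Delta).
$$
The selected blocks therefore contribute at most $n(1-s)\theta+o(\Delta)$ to the left side of (8).

Since $\|x_\nu-x_\mu\|\le C\Delta$, the other blocks and the cost contribute at most
$$(1-\lambda^0-n)\theta+C(1-n)\Delta+o(\Delta).$$
Thus (8) gives $ns\theta\le C(1-n)\Delta+o(\Delta)$. Equivalently, $n\le2C\kappa(1-n)+o(1)$, which proves the claim. ∎

Selecting all blocks gives $n_j=1-\lambda_j^0$, and part 5 follows. This completes the proof of Theorem 2. ∎

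### D. Proof of Proposition 4

Along a true trajectory, each $c_l$ is $C$-Lipschitz in time. Sampling therefore changes $V$ by at most $C\Delta^2\le C\tau$. Lemma 1 now yields measures supported on the sampling times, and (6) and (8) remain valid.

The first inclusion in (2) was used in parts 1–4 only to choose $\sigma$ in the derivation of (9). The map $t\mapsto\gamma(t)F(x_\mu(t),\cdot)\in C(U)$ has total variation at most $C$. On each of the $2^j$ intervals, choose a point of $U_j$ that maximizes the Hamiltonian over $U_j$ at the left endpoint.

The resulting $\sigma\in\mathcal R_j$ attains the integral of the maximized Hamiltonian up to $C\Delta$. This adds $C\Delta^2\le C\tau$ to the right side of (9). The rest of the proof is unchanged. ∎

### E. Proof of Theorem 5

*Step 1: the estimates.* The new block $(x,z)\mapsto\dot z$ is linear and bounded for $\|\cdot\|$. Hence Lemmas 8 and 9 apply to the enlarged system.

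Its linearized value is weakly continuous in $\nu$, and $v$ is weakly lower semicontinuous. Feasible subproblems thus have solutions, and the separation in Lemma 1 applies to a weakly compact convex set.

The computation leading to (7) gives the same identity with $\mathcal H$ in place of $\gamma F$. Inequality (9) gains the term
$$S_3=\theta\|\zeta\|_\infty-\int\zeta\cdot h(x_\mu,\mu_t)\,dt\ge-C\tau.$$
The conclusions of Appendix B and Lemma 11 therefore hold for the enlarged problem.

*Step 2: returning to the manifold.* Let $K=M\cap\{|x-\bar x_0|\le LT\}$. At each point of $K$, $(H_2')$ provides $q+1$ probability measures whose images under $h$ form a simplex with $0$ in its interior.

Use barycentric coordinates locally, and then a finite partition of unity. This gives $r_0>0$ and a continuous family of probability measures $\sigma(x,w)$, defined for $x$ near $K$ and $|w|\le r_0$, such that $h(x,\sigma(x,w))=w$.

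Given $\mu$, write $h_t(x)=h(x,\mu_t)$ and define the feedback
$$
m_t(x)=(1-s)\mu_t+s\,\sigma\Big(x,-r_0\frac{h_t(x)}{|h_t(x)|}\Big),\qquad s=\frac{|h_t(x)|}{r_0+|h_t(x)|}.
$$
Set $m_t(x)=\mu_t$ when $h_t(x)=0$. The feedback is measurable in $t$ and continuous in $x$, and it satisfies $h(x,m_t(x))=0$.

By Carathéodory's existence theorem, the closed-loop equation has a local solution $x'$ starting at $\bar x_0$. It stays in $K$, and so it extends to $[0,T]$. Put $\mu'_t=m_t(x'(t))$. Along $x'$ we have
$$
r_0s\le|h_t(x_\mu)|+L|x'-x_\mu|,\qquad|\dot x'-\dot x_\mu|\le L|x'-x_\mu|+2Ls .
$$
Grönwall's inequality gives $d(\mu,\mu')\le T^{-1}\int s\,dt\le\kappa V(\mu)$, with $\kappa$ independent of $\mu$.

Lemma 11, applied to the new block, now gives $\limsup\|\zeta_j\|_\infty<1$. Hence every limit of $(\lambda_j^0,\lambda_j,\eta_j)$ is nonzero.

*Step 3: passing to the limit.* Regard $t\mapsto(\zeta_j(t),\mu_{j,t})$ as an ordinary control with values in the compact metric space $\{|\zeta|\le1\}\times\mathcal P(U)$, where $\mathcal P(U)$ is the set of probability measures on $U$.

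Extract a subsequence along which these controls converge to a relaxed control $\pi$, the triples $(\lambda_j^0,\lambda_j,\eta_j)$ converge, and $\gamma_j$ converges pointwise. Then $\mu_j\to\tilde\mu$, where $\tilde\mu_t=\int m\,d\pi_t(\zeta,m)$.

Since $|E(x_{\mu_j})|\le V(\mu_j)\to0$, the limit trajectory is feasible and lies in $M$. By (6), $\theta_j\to0$. By (10), $\sum_l\int c_l(\tilde x)\,d\tilde\eta_l=0$. This proves part 1.

Consider the continuous nonnegative function
$$
\Psi(x,\gamma,\zeta,m)=|h(x,m)|+\max_{u\in U}\mathcal H(x,\gamma,\zeta,\delta_u)-\mathcal H(x,\gamma,\zeta,m).
$$
Its integral along $(x_{\mu_j},\gamma_j,\zeta_j,\mu_j)$ is at most $V(\mu_j)+\Gamma_j$, which tends to zero. Passing to the limit as in Lemma 10 shows that $\pi_t$ is carried by $S(\tilde x(t),\tilde\gamma(t))$ for almost every $t$.

For each pair $(\zeta,m)$ in this set, $m$ maximizes $\tilde\gamma F(\tilde x,\cdot)$ under the affine constraint $h(\tilde x,\cdot)=0$. The average $\tilde\mu_t$ does so as well, which proves part 2.

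The same passage to the limit in (4) gives the integrand
$$\int\partial_x\mathcal H(\tilde x,\tilde\gamma,\zeta,m)\,d\pi_t,$$
after changing $\tilde\gamma$ on at most a countable set. If the maximizer is unique, then $m=\tilde\mu_t$ for $\pi_t$-almost every pair. Now $\mathcal H$ is affine in $\zeta$, and $\{\zeta:(\zeta,\tilde\mu_t)\in S(\tilde x,\tilde\gamma)\}$ is convex. Part 3 follows with $\tilde\zeta(t)=\int\zeta\,d\pi_t$.

Finally, if $\tilde\lambda^0=0$ and $\tilde\eta=0$, then $\tilde\lambda\ne0$ by Step 2. For a submersion, $\tilde\lambda\cdot d(G|_{M^\ell})\ne0$. Hence $\tilde\gamma|_{TM}$ has a nonzero jump, which proves part 4. ∎
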